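\documentclass[prl,aps,onecolumn]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\A}{\mathcal A}
\newcommand{\M}{\mathcal M}
\newcommand{\KL}{D_{\rm KL}}
\newcommand{\Cov}{\mathrm{Cov}}

\begin{document}

\title{Polynomial-Time Learning of Low-Rank Restricted Boltzmann Machines with Bounded Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A restricted Boltzmann machine (RBM) of low rank can be trained through a convex relaxation once its intrinsic space is known. We show how to learn its distribution when this space is unknown. We assume that the data, on $n$ spins, come from an RBM of fixed rank $d$ in which the field on each visible spin is bounded by a constant. The number of hidden units is arbitrary, and no sparsity, separation, nondegeneracy or high-temperature condition is imposed. A total Kullback--Leibler error $\epsilon$ is reached in time $n^{O(d)}\exp(C\log^2(1/\epsilon))$, and the result can be written as an ordinary RBM of unrestricted rank. A second algorithm, which returns an autoregressive model, is polynomial in both $n$ and $1/\epsilon$. Both results hold for all mixtures of product measures with bounded fields in a $d$-dimensional affine space. For that class an exponent linear in $d$ is necessary. The main tool is a convexity inequality which certifies linear relations among the unobserved fields from the statistics of logarithmically many spins.
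\end{abstract}

\maketitle

The restricted Boltzmann machine~\cite{Smolensky} is one of the simplest generative models with latent variables. It couples $n=N_v$ visible spins $s_i=\pm1$ to $N_h$ hidden spins $\sigma_j=\pm1$ through
\begin{equation}\label{eq:rbm}
p(s,\sigma)=\frac1Z\exp\Bigl(\sum_{i,j}s_iW_{ij}\sigma_j-\sum_i\eta_is_i-\sum_j\theta_j\sigma_j\Bigr).
\end{equation}
It is usually trained by ascending a nonconcave log-likelihood, with a gradient estimated by Monte Carlo~\cite{Hinton}. Decelle and Furtlehner~\cite{DF} observed that this fails already on data of intrinsic dimension one or two: the sampler meets first-order transitions and the hidden units get trapped. They removed both difficulties with a convex ``Coulomb'' relaxation, under the hypothesis that a flat intrinsic space has been identified beforehand. Their method is now used to pretrain RBMs on the leading principal components of real data~\cite{Bereux}.

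This leaves open whether low intrinsic dimension makes the whole learning problem tractable. The unknown space carries all the remaining nonconvexity, and principal components do not give it in general, as we show below.

Existing guarantees do not answer the question. Efficient algorithms are known for RBMs with sparse connections, under sign conditions or conditions on the hidden neighbourhoods~\cite{BKM,Goel,BB}. The results of~\cite{GKK} need a bound on the total coupling of each hidden unit, which is of order $n$ for a condensed mode. The closest result in spirit is that of Koehler, Lee and Vuong~\cite{KLV}, who learn approximately low-rank Ising models at low temperature. There the log-density is quadratic and the pseudolikelihood is concave in the couplings. Mixtures of $K$ product measures can be learned in time $(n/\epsilon)^{{\rm poly}(K)}$~\cite{FOS,CM}, but an RBM has $K=2^{N_h}$ components. In psychometrics the same distributions appear as logistic latent factor models, for which consistency~\cite{CLZ} and identifiability~\cite{CX} have been studied. We know of no earlier polynomial-time guarantee for learning them with arbitrary loadings and an arbitrary latent law. Here we give one for fixed dimension and bounded fields.

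\paragraph*{Flat data and main results.}
\textemdash~Given the hidden layer, the visible spins are independent and feel the field $h=W\sigma-\eta$. The visible distribution is thus
\begin{equation}\label{eq:mix}
P(s)=\int\pi(dh)\,P_h(s),\qquad P_h(s)=\prod_{i=1}^n\frac{e^{h_is_i}}{2\cosh h_i}.
\end{equation}
Let $\M(d,\lambda)$ be the class of distributions~(\ref{eq:mix}) for which $\pi$ is supported on $\A\cap[-\lambda,\lambda]^n$, where $\A$ is some affine space of dimension at most $d$. Both $\A$ and $\pi$ are unknown. This class contains every RBM with
\begin{equation}\label{eq:hyp}
{\rm rank}\,W\le d,\qquad \max_i\Bigl(|\eta_i|+\sum_j|W_{ij}|\Bigr)\le\lambda,
\end{equation}
whatever $N_h$ and $\theta$. Throughout, $d\ge1$ and $\lambda\ge1$ are fixed and known, and $0<\epsilon\le1/2$. The letter $C$ denotes constants depending only on $d$ and $\lambda$, while $O(d)$ hides an absolute constant. Time is counted in arithmetic operations and evaluations of elementary functions.

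\begin{theorem}\label{th:1}
There is an algorithm which takes $C(n/\epsilon)^{O(d)}$ independent samples from any $P\in\M(d,\lambda)$ and runs in time
\[
n^{O(d)}\exp\bigl(C\log^2(1/\epsilon)\bigr).
\]
It returns a mixture $Q$ of at most $C(n/\epsilon)^{d/2}$ product measures, with fields in an affine space of dimension at most $d$, such that $\KL(P\|Q)\le\epsilon$ with probability at least $0.9$. It also returns an RBM~(\ref{eq:rbm}) with $C(n/\epsilon)^{O(d)}$ hidden units, not necessarily obeying~(\ref{eq:hyp}), whose visible law $Q'$ satisfies $|\log Q'-\log Q|\le\epsilon$ everywhere.
\end{theorem}

The time is $n^{O(d)}$ for large $n$ as long as $\log^2(1/\epsilon)=o(\log n)$. With another form of output, the dependence on $\epsilon$ becomes polynomial as well.

\begin{theorem}\label{th:2}
There is an algorithm which, for any $P\in\M(d,\lambda)$, uses $(n/\epsilon)^C$ samples and operations and returns a distribution $Q$ such that $\KL(P\|Q)\le\epsilon$ with probability at least $0.9$. This $Q$ can be evaluated and sampled exactly in time $(n/\epsilon)^C$.
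\end{theorem}

In both statements $\epsilon$ bounds the log-likelihood deficit of an entire configuration, so the deficit per spin is $\epsilon/n$. In particular the fluctuations inside each cluster are reproduced.

\paragraph*{Composite spins and linear relations.}
\textemdash~Take a nonzero vector $z\in\{0,\pm1\}^n$ and keep the samples that agree with $+z$ or $-z$ on its support. The sign is a \emph{composite spin}, and it feels the field $z\cdot h$. For two sites this is Rasch's comparison of discordant responses~\cite{Rasch}. Since the fields have only $d$ degrees of freedom, the pigeonhole principle provides many sparse $z$ with $z\cdot h\approx0$, and their composite spins are fair coins.

The converse is false, because a composite spin may look fair while its field fluctuates strongly. However, $d+1$ such spins cannot hide together. Let $z_0,\dots,z_d$ have disjoint supports with union $I$. For $t\in\{\pm1\}^{d+1}$, let $p(t)$ be the probability that $s$ agrees with $t_\alpha z_\alpha$ on the support of $z_\alpha$ for every $\alpha$.

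\begin{lemma}\label{lem:spins}
Let $P\in\M(d,\lambda)$. If $\max_tp(t)\le(1+\gamma)\min_tp(t)$, then for some $\alpha$
\[
\EE_\pi\bigl[(z_\alpha\cdot h)^2\bigr]\le2\gamma\,e^{3\lambda|I|}.
\]
\end{lemma}

The lemma does not say which of the $d+1$ relations is true. Appendix A nevertheless turns it into a procedure that expresses almost all fields through those of a small pool of sites, with at most $d$ errors in total. The positions of these errors can be enumerated.

\paragraph*{Reading the fields from one sample.}
\textemdash~The relations confine $h$ near a known space of polylogarithmic dimension. On such a space, a few well chosen spins give an estimator of each remaining field with very small bias (Appendix B). Two disjoint sets of spins then give the covariance matrix of the \emph{fields}, which has rank at most $d$. The few sites left over are handled by a second use of the relations. A concave maximization of the likelihood, as in~\cite{DF}, then completes Theorem~\ref{th:1} (Appendices C and D).

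For Theorem~\ref{th:2} we can afford neither to enumerate the parameters of the leftover sites nor to set aside more than $C\log(n/\epsilon)$ of them. Instead we learn the estimators by linear programming (Appendix E). We then use them to compress the other spins into polynomially many states, with almost no loss of information about $h$ (Appendix F).

\paragraph*{Study cases.}
\textemdash~The one-dimensional machines of~\cite{DF} have $W_{ij}=q_j$, with a total charge $\sum_jq_j$ of order one. They satisfy~(\ref{eq:hyp}) with constant $\lambda$. Our hypotheses therefore include the regime of coexisting states in which standard training was seen to fail.

Two examples show why principal components are not enough. First let $h=\pm u$ with equal probability, where half of the $u_i$ equal $1$ and half equal $2$. The principal axis of the data is asymptotically along $(\tanh u_i)_i$, and every line parallel to it misses one of the two field vectors by a distance of order $\sqrt n$.

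Next choose a set $I$ of $d\ge3$ sites. Let $h$ vanish outside $I$, and let it be uniform on $I$ among the sign vectors of product $+1$. Then
\[
P(s)=2^{-n}\Bigl(1+\tanh^d(1)\prod_{i\in I}s_i\Bigr),
\]
and the data covariance is the identity. Such noisy parities are also marginals of RBMs coupled only to $I$~\cite{BKM}. Learning rank-$d$ machines is thus at least as hard as finding a noisy parity on $d$ sites, which is believed to take time $n^{\Omega(d)}$.

For the full class $\M(d,1)$ the exponent in Theorem~\ref{th:1} is unconditionally optimal up to a constant factor. Divide the sites into $d$ nearly equal blocks with a common field in each. Let $\pi$ be an arbitrary law on a grid of spacing $C/\sqrt n$ in $[-1,1]^d$. For $C$ large, the block magnetizations identify the grid point with probability $0.99$. By Pinsker's inequality, a learner with $\epsilon=1/200$ then estimates $\pi$ within total variation $0.06$. This requires a number of samples proportional to the size of the grid~\cite{KOPS}, hence at least $n^{d/2}/C$.

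\paragraph*{Discussion.}
\textemdash~For bounded fields, a flat intrinsic space of fixed dimension is enough to make learning polynomial, even when nothing about that space is known. The metastability and trapping found in~\cite{DF} are thus obstacles to a particular training dynamics, and they do not make this learning problem hard.

The algorithms are not meant for practice: they use enumeration, and the constants grow very quickly with $d$ and $\lambda$. They learn the distribution and do not claim to recover the generating machine. We leave open whether the bound on the fields can be removed, and whether the output can always be an RBM with binary hidden units and rank $d$.

\section*{Appendix A: Finding relations among the fields}

\paragraph*{Conventions.} We write $\|\cdot\|$ for the norm of $L^2(\pi)$ and $|\cdot|$ for the Euclidean norm. The mean of $g(s)$ under $P_h$ is $\langle g\rangle=\langle g\rangle_h$, and $m_i=\langle s_i\rangle=\tanh h_i$.

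We can write $h_i=\bar h_i+u_i\cdot\xi$, where $\xi\in\R^d$ is centred with identity covariance. If $\pi$ spans fewer than $d$ dimensions, $\xi$ is padded with independent signs. With $w_i=(\bar h_i,u_i)\in\R^{d+1}$ we have
\begin{equation}\label{eq:w}
\|z\cdot h\|=\Bigl|\sum_iz_iw_i\Bigr|,\qquad |w_i|\le\lambda .
\end{equation}

Each stage of an algorithm uses fresh samples, enough to fail with probability at most $0.01$. To \emph{guess} an object means to try all its possible values, stopping any branch that exceeds the bounds proved for the correct one. The likelihood selects among the branches at the end. Enumerating a few pivot sites and their parameters is an idea from~\cite{FOS}.

\begin{proof}[Proof of Lemma~\ref{lem:spins}]
Put $X_\alpha=z_\alpha\cdot h$ and $\tilde\pi(dh)=\pi(dh)/\prod_{i\in I}2\cosh h_i$. Then $p(t)=\int e^{t\cdot X}d\tilde\pi$, and this formula extends $p$ to a convex function on $\R^{d+1}$. Let $p_0\le1$ be its minimum over the vertices of $[-1,1]^{d+1}$. By convexity, $p\le(1+\gamma)p_0$ on the whole cube.

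The $d+1$ functions $X_\alpha$ are affine on $\A$, so some nontrivial combination $c\cdot X$ equals a constant $b$ there. Normalize $c$ so that $b\le0$ and $\max_\beta|c_\beta|=|c_\alpha|=1$. Choose a vertex $t$ with $t_\beta c_\beta\ge0$ for all $\beta$, and put $y=t-c$. Then $y$ lies in the cube, $y_\alpha=0$, and $p(y)=e^{-b}p(t)\ge p_0$. The points $y\pm e_\alpha$ also lie in the cube, so
\[
\int e^{y\cdot X}(\cosh X_\alpha-1)\,d\tilde\pi=\frac{p(y+e_\alpha)+p(y-e_\alpha)}2-p(y)\le\gamma .
\]
To conclude, use $\cosh X_\alpha-1\ge X_\alpha^2/2$ and $e^{y\cdot X}d\tilde\pi/d\pi\ge(1+e^{2\lambda})^{-|I|}\ge e^{-3\lambda|I|}$.
\end{proof}

\paragraph*{The pooling procedure.} Its parameters are $\delta\in(0,1/2)$ and an integer $k\ge1$. Set
\[
\tau=\frac{\delta^2e^{-6\lambda k(d+1)}}{24(d+1)} .
\]
A pattern on at most $2k(d+1)$ spins has probability at least $e^{-6\lambda k(d+1)}$. Hence $C^k\delta^{-4}\log(2n)$ samples estimate the logarithms of all these probabilities within $\tau$. We assume that this has succeeded.

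The procedure maintains disjoint sets of sites, the \emph{pools} $T_0,\dots,T_d$ and the \emph{reserve} $S$, together with a list of rejected vectors. All are initially empty. The other sites are \emph{free}. For a free site $i$, a \emph{candidate} for $(i,\alpha)$ is a vector $z\in\{0,\pm1\}^n$ that has not been rejected, has $z_i=1$, and has at most $2k$ nonzero entries, all in $T_\alpha\cup\{i\}$. Repeat the following.
\begin{enumerate}
\item[(a)] If some pair $(i,\alpha)$ has no candidate, move $i$ to $T_\alpha$ or to $S$. The choice is made by the next bit of a given \emph{advice} string. Without advice, always choose $T_\alpha$.
\item[(b)] Otherwise select a candidate $z^{i,\alpha}$ for each pair. For every tuple of distinct free sites $i_0,\dots,i_d$, examine the estimates of $p(t)$ for $z^{i_0,0},\dots,z^{i_d,d}$. Reject $z^{i_\alpha,\alpha}$ if reversing $t_\alpha$ changes some estimated $\log p(t)$ by more than $4\tau$. Stop if nothing is rejected.
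\end{enumerate}

\begin{lemma}\label{lem:pool}
For any advice, the procedure stops within time $C^k(n/\delta)^{O(d)}$, and each pool has at most $Ck\,\delta^{-2(d+1)/k}$ sites. At the end there is an $\alpha$ such that
\begin{equation}\label{eq:tied}
\|z^{i,\alpha}\cdot h\|\le\delta
\end{equation}
for all free sites $i$, with at most $d$ exceptions.
\end{lemma}

\begin{proof}
Call a nonzero $z\in\{0,\pm1\}^n$ \emph{null} if it has at most $2k$ nonzero entries and $|z\cdot h|\le\tau$ on the support of $\pi$. Reversing its composite spin changes $\log p(t)$ by at most $2\tau$, so a null vector is never rejected. It follows that no pool contains the support of a null vector $z$. Otherwise the last site of that support to enter the pool would have had $z$ or $-z$ as a candidate.

Consider the sums $\sum_{i\in J}h_i$ over the $k$-element subsets $J$ of a pool of size $N\ge k$. As functions on the support of $\pi$, they lie in a space of dimension at most $d+1$. Their supremum norms are at most $\lambda k$, and their mutual distances exceed $\tau$. Comparing volumes gives
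\[
(N/k)^k\le\binom Nk\le(1+2\lambda k/\tau)^{d+1},
\]
which is the stated bound on $N$. Each pair $(i,\alpha)$ therefore has at most $C^k\delta^{-4(d+1)}$ candidates over the whole run. Every pass except the last moves a site or rejects a candidate, and a pass examines at most $n^{d+1}$ tuples. This proves the time bound.

At the end, every tuple satisfies $\max p/\min p\le e^{6(d+1)\tau}\le1+12(d+1)\tau$. Its vectors have disjoint supports of total size at most $2k(d+1)$. By Lemma~\ref{lem:spins}, one of them satisfies~(\ref{eq:tied}). If every $\alpha$ had $d+1$ sites violating~(\ref{eq:tied}), we could choose distinct violating sites $i_0,\dots,i_d$ one after another, a contradiction.
\end{proof}

We always guess $\alpha$ and the exceptions, at a cost of at most $Cn^d$ branches. The remaining free sites are called \emph{tied}.

\section*{Appendix B: Estimators with exponentially small bias}

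In this appendix $\A$ is any affine space of dimension at most $D$, and $\mathcal K=\A\cap[-\lambda,\lambda]^n$. A set $B$ of at most $D$ sites \emph{dominates} a site $i$ if there are coefficients $|c_{ij}|\le2$ such that $x_i=\sum_{j\in B}c_{ij}x_j$ for all $x\in\A-\A$. Every set $G$ of sites contains a subset that dominates all of $G$. This is an approximate barycentric spanner, computable in polynomial time when $\A$ is known~\cite{AK}. The \emph{layers} $B_1,B_2,\dots$ of $G$ are defined by taking for $B_b$ such a subset of $G\setminus(B_1\cup\dots\cup B_{b-1})$.

For a power series $F=\sum_\nu F_\nu x^\nu$, put $|F|_r=\sum_\nu|F_\nu|r^{|\nu|}$. This norm is submultiplicative. For an analytic function $f$ of the fields, let $[f]_r$ be the supremum of $|f(h^0+\cdot)|_r$ over $h^0\in[-\lambda,\lambda]^n$.

\begin{lemma}\label{lem:est}
Let $0<\rho\le r\le1$, let $\ell\ge1$ be an integer, and set
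\[
\Lambda=6De^{2\lambda}/r,\qquad M=\ell+\ell\bigl\lceil64D^2e^{4\lambda}\rho^{-2}\log(2D/\rho)\bigr\rceil .
\]
Let $H$ be the union of the first $M$ layers of $G$. Let $f$ depend only on the fields in $G\setminus H$, with $[f]_r<\infty$. Then there is a function $g$ of the spins $s_H$ with
\[
|g|\le[f]_r\Lambda^\ell,\qquad|\langle g\rangle_h-f(h)|\le3[f]_r(\Lambda\rho)^\ell\quad\text{for all }h\in\mathcal K .
\]
If $\A$ is a known linear space and $f=h_i$, then $g$ is computable in time polynomial in $n$, $M$ and $\Lambda^\ell$.
\end{lemma}

Estimating a polynomial approximation without bias is a classical device~\cite{LNS}. Here each spin is observed only once, so the polynomial has to be multilinear.

\begin{proof}
\emph{Localization.} Let $J$ be the union of the first $M-\ell$ layers. Let $h^0\in\mathcal K$ maximize $\sum_{j\in J}(s_jh^0_j-\log\cosh h^0_j)$ up to an additive error $1$, and put $x=h-h^0$. Let $\Pi$ project onto the restriction of $\A-\A$ to $J$. Since $(\log\cosh)''\ge e^{-2\lambda}$ on $[-\lambda,\lambda]$,
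\[
\tfrac12e^{-2\lambda}|x_J|^2\le|\Pi(s_J-m_J)|\,|x_J|+1 .
\]
Apply Hoeffding's inequality in an orthonormal basis of the range of $\Pi$. With probability at least $1-\rho^\ell$ it gives $|\Pi(s_J-m_J)|^2\le2D\ell\log(2D/\rho)$, and then $|x_J|^2\le16De^{4\lambda}\ell\log(2D/\rho)$. For $i\in G\setminus J$, domination gives $x_i^2\le4D|x_{B_b}|^2$ for each $b\le M-\ell$. Averaging over $b$, we obtain
\begin{equation}\label{eq:loc}
|x_i|\le\rho\quad\text{for all }i\in G\setminus J,\qquad\text{with probability at least }1-\rho^\ell .
\end{equation}

\emph{Expansion.} Fix $s_J$, and hence $h^0$. For $j\notin J$ put $Y_j=(s_j-\tanh h_j^0)\cosh^2h_j^0$, so that $|Y_j|\le e^{2\lambda}$. Its mean is $y_j=\sinh x_j\cosh h_j^0/\cosh h_j$. Thus $|y_j|\le4|x_j|$ when $|x_j|\le1$, and
\[
x_j=y_j\chi_j(x_j),\qquad\chi_j(x)=x\coth x+x\tanh h_j^0,\qquad|\chi_j|_r\le3-\cot1<3 .
\]
Let $F$ be a series in variables dominated by a layer $B$. Extracting one variable from each nonconstant monomial gives $F=F(0)+\sum_ix_iF_i$, with $\sum_i|F_i|_r\le|F|_r/r$. Substituting $x_i=\sum_{j\in B}c_{ij}y_j\chi_j$ yields
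\begin{equation}\label{eq:div}
F=F(0)+\sum_{j\in B}y_j\tilde F_j,\qquad\tilde F_j=\chi_j\sum_ic_{ij}F_i,\qquad\sum_j|\tilde F_j|_r\le\frac{6D}r|F|_r .
\end{equation}

Apply~(\ref{eq:div}) to $f(h^0+x)$ with the layer $B_M$, then to each $\tilde F_j$ with $B_{M-1}$, and so on through $\ell$ layers. Each new layer dominates all the variables present. On the event~(\ref{eq:loc}) this gives
\[
|f(h)-q(y)|\le[f]_r(24D\rho/r)^\ell\le[f]_r(\Lambda\rho)^\ell .
\]
Here $q$ is a polynomial of degree less than $\ell$, whose coefficients of degree $a$ have absolute sum at most $[f]_r(6D/r)^a$.

Each monomial of $q$ uses at most one site per layer. Hence $g=q(Y)$ has conditional mean $q(y)$ given $s_J$, and $|g|\le[f]_r\sum_{a<\ell}\Lambda^a\le[f]_r\Lambda^\ell$. The complement of the event~(\ref{eq:loc}) adds at most $2[f]_r\Lambda^\ell\rho^\ell$ to the bias.

Finally, $h^0$ is found by concave maximization. For $f=h_i$ the recursion has at most $D^\ell$ branches. Each series involves at most $\ell+1$ variables and is needed only up to degree $\ell$. This proves the claim about computation.
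\end{proof}

\section*{Appendix C: The mixture in Theorem~\ref{th:1}}

\paragraph*{Step 1: a known space of small dimension.} Let $\delta=c_0(\epsilon/n)^9$, with $c_0>0$ small in terms of $d$ and $\lambda$. Run the pooling procedure without advice, with $k=\lceil\log(1/\delta)/\log\log(1/\delta)\rceil$. It takes time $C(n/\epsilon)^{O(d)}$, and at most $D\le\log^C(1/\delta)$ sites are not tied. The linear space
\[
\hat\A=\{h:\ z^{i,\alpha}\cdot h=0\text{ for all tied }i\}
\]
has dimension at most $D$.

Put $\Delta(h)=\max_{i\ \rm tied}|z^{i,\alpha}\cdot h|$, so that $\|\Delta\|\le\sqrt n\,\delta$. Changing each tied coordinate by at most $\Delta$ moves $h$ into $\hat\A$. Shrinking the result toward the origin, if needed, returns it to the box. We obtain $h'\in\hat\A\cap[-\lambda,\lambda]^n$ with $\max_i|h_i-h_i'|\le2\Delta$.

\paragraph*{Step 2: the loadings of most sites.} Apply Lemma~\ref{lem:est} to $\hat\A$ with $r=1$, $\rho=\Lambda^{-2}$ and the least $\ell$ such that $\Lambda^\ell\ge\delta^{-1/3}$. Do this first with $G$ the set of all sites, and then with the first $M$ layers removed. Let $H^*$ be the union of the $2M$ layers used. Both $\Lambda$ and $|H^*|$ are at most $\log^C(1/\delta)$.

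For each $i\notin H^*$ we get two estimators $g_i,g_i'$ of $h_i$. The $g_i$ read one set of spins and the $g_i'$ read a disjoint set. They are bounded by $2\lambda\Lambda\delta^{-1/3}$, and their bias at $h'$ is at most $6\lambda\delta^{1/3}$. Since $|\partial\langle g\rangle/\partial h_j|\le\sup|g|$ and $n\le\delta^{-1/9}$,
\[
\|\langle g_i\rangle-h_i\|\le6\lambda\delta^{1/3}+2\bigl(1+2n\lambda\Lambda\delta^{-1/3}\bigr)\sqrt n\,\delta\le C\delta^{1/3},
\]
and likewise for $g_i'$.

By conditional independence, $\Cov(g_i,g_j')=\Cov_\pi(\langle g_i\rangle,\langle g_j'\rangle)$. Empirical averages over $C\delta^{-O(1)}$ samples therefore give $\bar h_i$ and $u_i\cdot u_j$ within $C\delta^{1/3}$ for all $i,j\notin H^*$, including $i=j$.

Let $U$ be the matrix with rows $u_i$, $i\notin H^*$. Let $\hat U\hat U^T$ be the best positive semidefinite approximation of rank at most $d$, in Frobenius norm, to the symmetrized estimate of $UU^T$. Then $\hat U\hat U^T-UU^T$ has Frobenius norm at most $Cn\delta^{1/3}$ and rank at most $2d$. The Procrustes formula and the Powers--St{\o}rmer inequality~\cite{PS} give
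\[
\min_{O\ \rm orthogonal}|\hat U-UO|_F^2\le\bigl|(\hat U\hat U^T)^{1/2}-(UU^T)^{1/2}\bigr|_F^2\le{\rm tr}\bigl|\hat U\hat U^T-UU^T\bigr|\le Cn\delta^{1/3}.
\]
Rotate the coordinates $\xi$ so that the optimal $O$ is the identity. For $c_0$ small we now have estimates $\hat w_i$ with $\sum_{i\notin H^*}|\hat w_i-w_i|^2\le\epsilon/8$.

\paragraph*{Step 3: the remaining loadings.} Run the pooling procedure on the sites of $H^*$ alone, without advice, with accuracy $\beta$ given by $\beta^2=\epsilon/(32(1+|H^*|))$ and with $k=\lceil\log(1/\beta)\rceil$. At most $Ck$ of these sites are not tied. Guess their vectors $w_j$, in the coordinates just fixed, within $\beta/(2k)$. The number of guesses is at most
\[
\exp\bigl(C\log^2(1/\beta)\bigr)\le n\exp\bigl(C'\log^2(1/\epsilon)\bigr).
\]
By~(\ref{eq:w}) and~(\ref{eq:tied}), the correct guess determines every $w_i$, $i\in H^*$, within $2\beta$. Altogether $\sum_i|\hat w_i-w_i|^2\le\epsilon/4$.

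Let $\mathcal B$ be the affine space of vectors $(\hat w_i\cdot(1,\zeta))_i$ with $\zeta\in\R^d$. Taking $\zeta=\xi$ shows that, on the correct branch,
\begin{equation}\label{eq:space}
\EE_\pi\,{\rm dist}(h,\mathcal B)^2\le\epsilon/4 .
\end{equation}

\paragraph*{Step 4: the concave fit.} By~(\ref{eq:space}), $\mathcal B$ passes within $2\lambda\sqrt n$ of the origin. The projection of $h$ onto $\mathcal B$ thus has norm at most $3\lambda\sqrt n$. Cover this part of $\mathcal B$ by a $\sqrt\epsilon/2$-net of $K\le C(n/\epsilon)^{d/2}$ points.

We have $\KL(P_h\|P_{h'})\le|h-h'|^2/2$. By joint convexity, some mixture on the net is therefore within $\epsilon/4$ of $P$. Requiring all its weights to be at least $\epsilon/(8K)$ costs at most another $\epsilon/4$.

All such mixtures satisfy $-7\lambda n\le\log Q\le0$, and $\log Q$ is $8K/\epsilon$-Lipschitz in the weights. Apply Hoeffding's inequality, with a union bound over a net of weights and over the branches. It shows that $C(n/\epsilon)^{O(d)}$ samples estimate all their log-likelihoods within $\epsilon/8$. The empirical log-likelihood is concave in the weights. Maximize it within $\epsilon/4$ on each branch and keep the best result. Then $\KL(P\|Q)\le\epsilon$, and the total time is as stated. \qed

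\section*{Appendix D: The machine in Theorem~\ref{th:1}}

We convert $Q$ into an RBM by adapting the representation of symmetric functions in~\cite{MCPZ}. In the language of~\cite{DF}, we place positively charged hyperplanes on a uniform negative background.

Let the columns of $U$ now be an orthonormal basis of the directions of $\mathcal B$. Then $\log Q(s)$ is a linear function plus $V(U^Ts)$, where $V$ is $3\lambda\sqrt n$-Lipschitz. Extend $V$ from $[-\sqrt n,\sqrt n]^d$ to a periodic function by reflection. Its Fej\'er mean of order $C(n/\epsilon)^2$ approximates it within $\epsilon/6$. This mean is a sum of $C(n/\epsilon)^{2d}$ sinusoids, with polynomially bounded amplitudes and frequencies.

Round the linear forms in these sinusoids. Up to an affine function and an error $\epsilon/3$, $\log Q$ becomes a sum of terms $F(z\cdot s)$, where each $z$ is an integer vector with $\sum_i|z_i|\le R=C(n/\epsilon)^{O(d)}$.

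For integers $|t|\le R$, comparison of second differences gives
\[
F(t)=\text{affine}(t)-\kappa t^2+\sum_{j=-R}^Rq_j|t-j|,\qquad q_j=\kappa+\tfrac12\bigl(F(j+1)-2F(j)+F(j-1)\bigr).
\]
A polynomially large $\kappa$ makes all the $q_j$ large, and
\[
\log2\cosh\bigl(q_j(t-j)\bigr)=q_j|t-j|+\mathbf 1_{\{t=j\}}\log2+O(e^{-2q_j}).
\]
The indicators sum to one. So $2R+1$ hidden units represent the sum over $j$, up to a constant and an error as small as we wish. We take the total of these errors below $\epsilon/6$.

The affine terms are visible biases. The terms $-\kappa(z\cdot s)^2$ add up to pair interactions $Js_is_j$. Up to a constant, each of these equals $\log\cosh\bigl(w(s_i+{\rm sgn}(J)s_j)\bigr)$ with $\log\cosh2w=2|J|$, which is one more hidden unit. The unnormalized log-probability is now within $\epsilon/2$ of $\log Q$ plus a constant. After normalization the error is at most $\epsilon$. \qed

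\section*{Appendix E: Learning an estimator without knowing the space}

From here on $\A$ is the true, unknown space, and $L$ is an integer larger than a suitable constant $C$.

\begin{lemma}\label{lem:probe}
There is $C_1=C_1(d,\lambda)$ such that every set $G$ of $C_1L$ sites contains a site $i$, called its probe, with the following property. From $e^{CL}$ samples and operations one can compute, with probability at least $1-e^{-L}$, a list containing a function $g$ of $s_G$ with
\[
|g|\le e^{3L},\qquad\|\langle g\rangle-h_i\|\le e^{-2L}.
\]
The probe depends only on $G$ and $\A$.
\end{lemma}

The proof learns multiplication by $m_i$ from three conditionally independent views, in the manner of observable-operator methods~\cite{HKZ}, but with no rank condition.

\begin{proof}
We need two preliminary facts. First, fix a constant $r$, and use Lemma~\ref{lem:est} with $D=d$, $\ell=\lfloor L/\log\Lambda\rfloor$ and $\rho=\Lambda^{-43}$. It shows that $C(r)L$ layers give an estimator with
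\begin{equation}\label{eq:cor}
|g|\le[f]_r\,e^L,\qquad|\langle g\rangle-f|\le[f]_r\,e^{-20L}.
\end{equation}

Second, $|\tanh|\le1$ on the strip $|{\rm Im}\,z|\le\pi/4$. For $r\le1/4$, Cauchy's estimate then gives $\sum_{s_j}|(1+s_jm_j)/2|_r\le(1-4r/\pi)^{-1}\le e^{2r}$ around any real point. Any function $g$ of $v$ spins therefore satisfies
\begin{equation}\label{eq:smooth}
[\langle g\rangle]_r\le e^{2rv}\sup|g| .
\end{equation}

Choose $R\le CL$ so that $\sum_{a\le R,\ a\ \rm odd}m^a/a$ is within $e^{-3L}$ of ${\rm artanh}\,m$ for $|m|\le\tanh\lambda$. Choose a constant $r_1\le1/4$ with $2r_1R\le L$, and put $M_1=C(r_1)L$. Then choose a constant $r_2\le1/4$ with $2r_2(2R+dM_1)\le L$, and put $M_2=C(r_2)L$.

Let $G_2$ consist of the first $M_2$ layers of $G$, and $G_1$ of the next $M_1$ layers. For $C_1$ large some site remains, and we take it as the probe $i$. The algorithm guesses $(G_1,G_2,i)$ among $e^{CL}$ possibilities. It also estimates the law of $s_G$ within $\ell^1$ distance $e^{-22L}$. Denote expectation under this estimate by $\hat\EE$.

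Set $g_0=1$. By linear programming, find functions $g_1,\dots,g_R$ of $s_{G_1}$ with $|g_a|\le e^{2L}$ and
\begin{equation}\label{eq:LP}
\sum_{y\in\{\pm1\}^{G_2}}\bigl|\hat\EE\bigl[(g_a-s_ig_{a-1})\mathbf 1_{\{s_{G_2}=y\}}\bigr]\bigr|\le3e^{-19L},\qquad1\le a\le R .
\end{equation}
Replacing $\hat\EE$ by $\EE$ changes the left side by at most $e^{-19L}$.

The program is feasible. Indeed $[m_i^a]_{r_1}\le e^L$, so~(\ref{eq:cor}) provides functions $g_a$ with $|g_a|\le e^{2L}$ and $|\langle g_a\rangle-m_i^a|\le e^{-19L}$. For these the left side of~(\ref{eq:LP}), computed with $\EE$, is at most $2e^{-19L}$.

Now take any solution. Put $e_a=\langle g_a\rangle-m_i^a$ and $\Delta_b=\langle g_b\rangle-m_i\langle g_{b-1}\rangle$. Then $|\Delta_b|\le2e^{2L}$ and $e_a=\sum_{b=1}^am_i^{a-b}\Delta_b$, so
\[
\|e_a\|^2=\sum_{b=1}^a\EE_\pi[\Delta_b\psi_b],\qquad\psi_b=m_i^{a-b}e_a .
\]
The function $\psi_b$ depends only on the fields in $G_1\cup\{i\}$, and~(\ref{eq:smooth}) gives $[\psi_b]_{r_2}\le e^{4L}$. By~(\ref{eq:cor}) it is within $e^{-16L}$ of $\langle\tilde g\rangle$, for some function $\tilde g$ of $s_{G_2}$ with $|\tilde g|\le e^{5L}$.

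Conditional independence gives $\EE_\pi[\Delta_b\langle\tilde g\rangle]=\EE[(g_b-s_ig_{b-1})\tilde g]$. Hence, by~(\ref{eq:LP}),
\[
|\EE_\pi[\Delta_b\psi_b]|\le4e^{-19L}e^{5L}+2e^{2L}e^{-16L}=6e^{-14L}.
\]
Thus $\|e_a\|^2\le6Re^{-14L}$. For $L$ large, $g=\sum_{a\le R,\ a\ \rm odd}g_a/a$ has both required properties.
\end{proof}

\section*{Appendix F: Proof of Theorem~\ref{th:2}}

Take $L=\lceil3\log(n/\epsilon)+C\rceil$. It suffices to use $e^{CL}$ samples and operations.

\paragraph*{Step 1: logarithmically many spins read all the other fields.} Run the pooling procedure with $k=L$ and $\delta=e^{-L}$, so that the pools have at most $CL$ sites. Divide the reserve, in order of arrival, into groups of $C_1L$ sites. Let $i_1,i_2,\dots$ be the probes of the groups completed so far. Call a site $i$ \emph{covered} if
\[
\Bigl\|h_i-\sum_ac_ah_{i_a}\Bigr\|\le e^{-L}\quad\text{for some }c\text{ with }|c|\le e^L .
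\]
Consider the advice which, in step (a), sends covered sites to the pool and all others to the reserve.

We claim that at most $2d+2$ groups are completed. Put $\Sigma_a=e^{-4L}\,{\rm Id}+\sum_{b\le a}w_{i_b}w_{i_b}^T$. The probe $i_a$ is not covered by the earlier probes, so the ridge regression identity gives
\[
e^{-4L}\,w_{i_a}^T\Sigma_{a-1}^{-1}w_{i_a}=\min_c\Bigl(\Bigl|w_{i_a}-\sum_{b<a}c_bw_{i_b}\Bigr|^2+e^{-4L}|c|^2\Bigr)\ge e^{-2L}.
\]
Hence $\det\Sigma_a\ge e^{2L}\det\Sigma_{a-1}$, and
\[
e^{2La-4L(d+1)}\le\det\Sigma_a\le(1+a\lambda^2)^{d+1}.
\]
For $L$ large this is false at $a=2d+3$, which proves the claim.

The reserve thus has at most $CL$ sites, and this advice has at most $CL$ bits. We guess it. We also guess the correct entry of each list in Lemma~\ref{lem:probe}, and collect these functions in a vector $g$ with at most $2d+2$ components.

Let $A$ consist of the reserve and the exceptions of Lemma~\ref{lem:pool}. Then $|A|\le CL$, the vector $g$ depends only on $s_A$, and $|g|\le Ce^{3L}$. Every site outside $A$ is either covered or tied to fewer than $2L$ covered sites. So for each $i\notin A$ there is a vector $c_i$ with
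\begin{equation}\label{eq:read}
|c_i|\le2Le^L,\qquad\|h_i-c_i\cdot\langle g\rangle\|\le CLe^{-L}.
\end{equation}
The algorithm will not need the $c_i$.

\paragraph*{Step 2: a criterion for sufficiency.} Number the sites outside $A$ as $1,\dots,n'$. Fix $t\le n'$, put $x=(s_1,\dots,s_t)$, and let $\phi=\phi(x)$ be any statistic.

Given $\phi$, the joint law of $(h,x)$ has a density of the form $e^{h\cdot x}a(h)b(x)$ with respect to the product of its marginals. The two Kullback--Leibler divergences between these measures therefore add up to the difference of the two means of $h\cdot x$. Dropping one of them, we bound the conditional mutual information by
\[
I(h;x\mid\phi)\le\sum_{i\le t}\EE\,\Cov(s_i,h_i\mid\phi).
\]
Given $h$, the spins $s_A$ are independent of $x$. Hence $\EE\,\Cov(s_i,\langle g\rangle\mid\phi)$ equals the observable quantity
\[
\Gamma_i(\phi)=\EE\bigl[s_i\bigl(g-\EE[g\mid\phi]\bigr)\bigr].
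\]
Put $\gamma=e^{-2L}$. By~(\ref{eq:read}) and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:suff}
\max_{i\le t}|\Gamma_i(\phi)|\le2\gamma\quad\Longrightarrow\quad I(h;x\mid\phi)\le CnLe^{-L}.
\end{equation}

\paragraph*{Step 3: building the statistic.} We use the split-and-merge boosting of~\cite{MM}. Similar calibration conditions are used in~\cite{GGKS} to learn single-index models.

Work with the empirical measure and start from a constant $\phi$. While some $i\le t$ has $|\Gamma_i(\phi)|>\gamma$, split every cell of $\phi$ according to $s_i$. Then merge the cells whose means of $g$ lie in the same box of a fixed grid with boxes of diameter $\gamma/2$. Cells containing no sample are merged arbitrarily.

Splitting raises $\EE\,|\EE[g\mid\phi]|^2$ by at least $|\Gamma_i(\phi)|^2>\gamma^2$, by Cauchy--Schwarz. Merging lowers it by at most $\gamma^2/4$. This quantity is bounded by $Ce^{6L}$, so the process ends after $e^{CL}$ rounds. Since $g$ has bounded dimension, there are at most $e^{CL}$ cells at any time.

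The result is a branching program of length and width $e^{CL}$, and there are at most $\exp(e^{CL})$ such programs. Moreover $\Gamma_i(\phi)$ is $4\sup|g|$-Lipschitz, in $\ell^1$ distance, as a function of the law of $(\phi,s_i,s_A)$. By a union bound, $e^{CL}$ samples, with a larger $C$, make the empirical and true values of every $\Gamma_i(\phi)$ differ by at most $\gamma$. We thus obtain, for each $t$, a statistic $\phi_t$ of $s_{\le t}$ satisfying~(\ref{eq:suff}).

\paragraph*{Step 4: the model.} Let $y_t=s_{t+1}$ for $t<n'$ and $y_{n'}=s_A$, and let $\phi_0$ be constant. Define
\[
Q(s)=\prod_{t=0}^{n'}Q_t(y_t\mid\phi_t),
\]
where each table $Q_t$ is obtained from the counts in $N_s$ fresh samples, with one added to every count. This distribution can be evaluated and sampled one factor at a time. The chain rule gives
\[
\KL(P\|Q)=\sum_tI(y_t;s_{\le t}\mid\phi_t)+\sum_t\EE\,\KL\bigl(P(y_t\mid\phi_t)\,\|\,Q_t(y_t\mid\phi_t)\bigr).
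\]

Given $h$, the variable $y_t$ is independent of $s_{\le t}$. By data processing and~(\ref{eq:suff}), the first sum is at most $Cn^2Le^{-L}\le\epsilon/4$.

For the second sum, recall that a binomial variable $X$ with parameters $(N,p)$ satisfies $\EE[1/(X+1)]\le1/((N+1)p)$. Together with Jensen's inequality, this bounds the mean of the $t$-th term by the number of entries of $Q_t$ divided by $N_s$. With $N_s=e^{CL}$, the second sum is at most $\epsilon/4$ with probability $0.99$.

There are $e^{CL}$ branches, and each produces a model with $\log Q\ge-CnL$. A last set of $e^{CL}$ samples estimates all their log-likelihoods within $\epsilon/4$. The model with the largest estimate satisfies $\KL(P\|Q)\le\epsilon$. \qed

\end{document}
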